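\documentclass{amsart}
\usepackage{amssymb,amsmath,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumptions}{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\Q}{\mathbf{Q}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\Dbl}{Dbl}
\DeclareMathOperator{\Lov}{Lov}
\DeclareMathOperator{\Val}{Val}

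\begin{document}

\begin{abstract}
Model selection with a submodular loss and a monotone submodular penalty on the support reduces to submodular minimization. For quadratic losses that are not submodular, Bunton and Tabuada restore submodularity by doubling the variables, at the price of a gap between the lifted and the true optimal values. We ask whether a larger lift can shrink this gap. We allow any submodular lift to a sublattice of a product of finite lattices, and any convex lift, with no limit on computation, provided that each summand of the penalty is lifted without knowledge of the others. We prove that whenever the doubled loss is convex, the gap of the doubling lift on an instance reappears, up to an arbitrarily small error, in every such lift of size $\exp(n^{c})$, for a loss in $n$ variables built from copies of the doubled loss. Here $c>0$ depends on the instance and the error, and the hard penalty is a weighted sum of a constant number of linear matroid rank functions. Hence, on every class of these losses closed under doubling and copying, no such lift of size $\exp(n^{o(1)})$ has a better worst-case multiplicative or additive gap than doubling. For arbitrary losses, the same holds with the Lov\'asz relaxation in place of doubling. The bounds use no complexity assumption.
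\end{abstract}

\title[Doubling is optimal among termwise lifts]{Doubling is worst-case optimal among subexponential termwise lifts for submodular model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
A common way to ask for a model that is both accurate and structured is to charge for the set of parameters it uses:
\begin{align}
\Opt(f,g)=\inf_{\x\in\R^n_{\geq0}}~f(\x)+g(\supp\x).\tag{P}\label{eq:P}
\end{align}
Here $f$ measures the fit to the data, and the monotone submodular function $g$ prices the support. Bunton and Tabuada \cite{BT21} showed that \eqref{eq:P} reduces to submodular set function minimization when $f$ is submodular too. For a quadratic loss, this means that no off-diagonal coefficient is positive.

To accommodate positive coefficients, they embed \eqref{eq:P} in a submodular problem with two copies of each variable. We call this the \emph{doubling lift}. When the doubled loss is convex, the lifted problem is tractable, and its value is a lower bound that certifies the quality of a candidate model. The bound can be off by a factor of two.

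Doubling uses little of the freedom in their theory. One could make many copies of each variable, add variables for products or for other nonlinear features, or move to a lattice that is not distributive. One could also give up submodularity and keep only convexity. In this work we show that none of these changes improves the worst-case gap until the lift has size $\exp(n^{\Omega(1)})$. The one feature of doubling that we retain is that it is \emph{termwise}: when the penalty is a sum, each summand is lifted separately. The lift may be tailored to the loss, and need not be efficiently computable.

The doubling lift is a continuous relative of roof duality \cite{HHS84}. Kolmogorov \cite[Theorem 11]{Kol12} proved that roof duality dominates every other bisubmodular relaxation of a quadratic pseudo-Boolean function. That comparison holds instance by instance, but only among relaxations on one fixed half-integral domain. Ours is a worst-case comparison in which the domain is free.

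Other known barriers restrict the computation. For vertex cover with submodular costs, beating the factor two takes exponentially many value queries \cite{GKTW09,IN09}, and the symmetry gap method turns small examples into such query bounds in general \cite{Von13,EVW13}. With linear costs, beating two is hard under the Unique Games Conjecture \cite{KR08}, and NP-hard according to the recent preprint \cite{Ope26}. These results do not apply to a lift that may inspect all the values of a summand and process them for an unlimited time.

Unconditional bounds are known for linear and semidefinite formulations \cite{CLRS16,LRS15,KMR17,BFPS19}, including recent ones based on bounded independence \cite{Exp26}. They count inequalities or the order of a matrix. A submodular lift can be small and yet have no small linear formulation, since matroid polytopes can have exponential extension complexity \cite{Rot13}. The model closest to ours is that of \cite{FPV18,FGV17}, where statistical query bounds are used against relaxations of satisfiability that replace each clause with a convex function of bounded range or bounded Lipschitz constant. We need no such bounds on the lifted functions, and the gap we obtain matches that of a lift of linear size.

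Our main tool is a matroid whose rank is almost additive across a random partition with $n^{\Omega(1)}$-wise independent labels, although each part of a fully random partition has almost full rank. The closest construction we know is that of Chekuri, Ueltzen and Vondr\'ak \cite[Theorem 2.12]{CUV26}, who use the connectivity function of a linear matroid to separate pairwise from full independence in submodular maximization. Ours combines Smolensky's dimension count \cite{Smo87} with dual BCH sample spaces \cite{ABI86}. We then hide the partition by permuting each copy of an instance at random, as in \cite{Von13}.

Our results are as follows:
\begin{enumerate}[label=(\roman*)]
\item For any loss that is bounded below, a gap of the Lov\'asz relaxation passes to all termwise lifts of size $\exp(n^c)$ for many copies of that loss (Theorem \ref{thm:transfer});
\item For any such quadratic loss whose double is convex, a gap of the doubling lift passes to all termwise lifts of size $\exp(n^c)$ for many copies of the double (Theorem \ref{thm:doubling}), so doubling is worst-case optimal on each class closed under these operations (Corollary \ref{cor:optimal});
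\item For least squares with columns correlated only in disjoint pairs, a ratio of $2-\epsilon$ requires termwise lifts of size $\exp(n^{\Omega(\epsilon^5)})$, and for general least squares no constant ratio is possible at size $\exp(n^{o(1)})$ (Section \ref{sec:examples});
\item A ratio below $111/110$ requires size $2^{\Omega(n)}$, already for penalties with two summands (Proposition \ref{prop:exact}).
\end{enumerate}
All of these concern the optimal value of the lifted problem, with the summands ranging over monotone submodular functions. They make no claim about the plain $\ell_0$ penalty (see Remark \ref{rem:necessary}).

\section{Submodular Functions and the Doubling Lift}
A real function $h$ on a lattice is \emph{submodular} if $h(\y\vee\y')+h(\y\wedge\y')\leq h(\y)+h(\y')$ for all $\y,\y'$. We write $[d]=\{1,\dots,d\}$. By a \emph{penalty} we mean a monotone submodular function $g:2^{[d]}\to\R$ with $g(\emptyset)=0$. By a \emph{loss} we mean any function $f:\R^d_{\geq0}\to\R$ that is bounded below. If each element of $[d]$ is assigned a vector over some field, the dimension of the span of a subset is a penalty, called a \emph{linear matroid rank function}.

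The Lov\'asz extension $g_L$ of a penalty is convex, continuous and monotone on $[0,1]^d$, and is linear in $g$ \cite{Lov83}. With the coordinates numbered so that $\uu_1\geq\dots\geq\uu_d$, it is given by:
\begin{align}
g_L(\uu)=\sum_{i=1}^d\gamma_i\uu_i,\qquad\gamma_i=g([i])-g([i-1])\geq0.\label{eq:lovasz}
\end{align}

Now let $f(\x)=\x^T\Q\x+\mathbf{p}^T\x+f(0)$ be a quadratic loss with $\Q$ symmetric. Let $\Q^+$ hold the positive off-diagonal entries of $\Q$, and put $\Q^-=\Q-\Q^+$. The doubling lift of \cite[Section 7]{BT21} is:
\begin{gather}
\tilde f(\z,\w)=\tfrac12\z^T\Q^-\z+\tfrac12\w^T\Q^-\w+\z^T\Q^+\w+\tfrac12\mathbf{p}^T(\z+\w)+f(0),\nonumber\\
\Dbl(f,g)=\inf_{\z,\w\in\R^d_{\geq0}}~\tilde f(\z,\w)+\tfrac12g(\supp\z)+\tfrac12g(\supp\w).\tag{D}\label{eq:D}
\end{gather}
The function $\tilde f$ is symmetric in $\z$ and $\w$, satisfies $\tilde f(\x,\x)=f(\x)$, and is submodular once the order on $\w$ is reversed.

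We call $f$ \emph{liftable} if $\tilde f$ is convex. Passing to the variables $\z\pm\w$ shows that this happens exactly when $\Q^-+\Q^+$ and $\Q^--\Q^+$ are positive semidefinite. (The second matrix is printed with the opposite sign in \cite{BT21}.) Diagonal dominance of $\Q$ with a nonnegative diagonal is sufficient. For liftable $f$, convexity and symmetry give:
\begin{align}
f\left(\tfrac12(\z+\w)\right)\leq\tfrac12\tilde f(\z,\w)+\tfrac12\tilde f(\w,\z)=\tilde f(\z,\w).\label{eq:midpoint}
\end{align}
In particular, $\tilde f$ is bounded below and is itself a loss.

The midpoint has support $\supp\z\cup\supp\w$, and penalties are subadditive. Thus the familiar rounding of half-integral solutions \cite{HMNT93,IN09} gives:
\begin{align}
\Dbl(f,g)\leq\Opt(f,g)\leq2\Dbl(f,g)\qquad\text{for liftable }f\geq0.\label{eq:two}
\end{align}

\section{Problem Formulation}
We next describe the competitors of \eqref{eq:D}. Fix a loss $F$ on $\R^n_{\geq0}$. A \emph{termwise lift} of $F$ consists of a set $\Y$, a map $e:\R^n_{\geq0}\to\Y$, a function $\hat F:\Y\to\R$, and a rule that assigns a function $\hat G:\Y\to\R$ to every penalty $G$ on $[n]$.

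\begin{assumptions}
A termwise lift of size $N$ satisfies the following.
\begin{enumerate}
\item For all $\x$ and all penalties $G$, we have $\hat F(e(\x))\leq F(\x)$ and $\hat G(e(\x))\leq G(\supp\x)$.
\item One of these two conditions holds:
\begin{enumerate}
\item $\Y$ is a sublattice of a product of finite lattices $L_i$ with $\sum_i|L_i|=N$, and $\hat F$ and all $\hat G$ are submodular;
\item $\Y$ is a convex subset of $\R^N$, and $\hat F$ and all $\hat G$ are convex.
\end{enumerate}
\end{enumerate}
\end{assumptions}

Given a penalty $G=G_1+\dots+G_s$, the lifted problem is:
\begin{align}
\Val(G_1,\dots,G_s)=\inf_{\y\in\Y}~\hat F(\y)+\sum_{a=1}^s\hat G_a(\y).\tag{L}\label{eq:L}
\end{align}
By Assumption 1, this value is at most $\Opt(F,G)$. The lift has \emph{ratio} $\alpha\geq1$ if $\Opt(F,G)\leq\alpha\Val(G_1,\dots,G_s)$ for all lists of penalties. If the rule $G\mapsto\hat G$ is additive, then \eqref{eq:L} depends only on the sum $G$, but we do not require this.

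Three examples show the reach of the definition.

\emph{Lifts in the framework of \cite{BT21}.} Suppose that a map $\iota$ embeds \eqref{eq:P}, summand by summand, in a problem on two lattices joined by a map $\eta:\mathcal{X}\to\Y$, that $\Y$ is finite, and that Assumptions 1--3 of \cite{BT21} hold. Minimizing out $\mathcal{X}$, as in their Theorem 4.1, gives a submodular $\hat F$, and $e=\eta\circ\iota$ completes a termwise lift. The lattice $\mathcal{X}$ does not count toward the size.

\emph{Doubling.} Take $\Y=2^{[n]}\times2^{[n]}$ with the second order reversed, $e(\x)=(\supp\x,\supp\x)$, and $\hat G(S,T)=\frac12G(S)+\frac12G(T)$. For liftable $F$, let $\hat F(S,T)$ be the infimum of $\tilde F(\z,\w)$ over $\supp\z\subseteq S$ and $\supp\w\subseteq T$. These functions are submodular \cite[Section 7.2]{BT21}. The size is $4n$ and the value is $\Dbl(F,G)$.

\emph{The Lov\'asz relaxation.} Take $\Y=[0,1]^n$, let $e(\x)$ be the indicator of $\supp\x$, and put $\hat G=G_L$. Let $\hat F(\uu)$ be the infimum of $\E F(\x)$ over finitely supported random vectors $\x$ with $\E e(\x)=\uu$. This is a convex lift of size $n$, and we denote its value by $\Lov(F,G)$.

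\begin{remark}\label{rem:necessary}
Since computation is free, a lower bound in this model needs at least two summands. Indeed, the lift $\Y=\R$, $e(\x)=F(\x)$, $\hat F(y)=y$, $\hat G(y)=\Opt(F,G)-y$ is exact when $s=1$. It also needs penalties that are not modular, because the Lov\'asz relaxation is exact for modular $G$, although its $\hat F$ may be hard to evaluate.
\end{remark}

Our hard losses are averages of copies of one loss $f$ on $\R^d_{\geq0}$:
\begin{align*}
f^{(M)}(\x^1,\dots,\x^M)=\frac1M\sum_{b=1}^Mf(\x^b).
\end{align*}
We call each $\x^b$ a \emph{block}, and index the $n=dM$ variables by $[M]\times[d]$.

\section{Transferring a Gap to Every Lift}
In this section, we turn one instance on which the Lov\'asz relaxation is inexact into hard instances for all termwise lifts.

\subsection{The Transfer Theorem}
Let $t\geq1$ and $\Gamma=\F_2^t$. For a list $\xi=(\xi_\tau)_{\tau\in\Gamma}$ of points of $\R^d_{\geq0}$, with repetitions allowed, define:
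\begin{align*}
A_j=\{\tau\in\Gamma:(\xi_\tau)_j\neq0\},\qquad\uu_j=\frac{|A_j|}{|\Gamma|},\qquad V(\xi)=\frac1{|\Gamma|}\sum_{\tau\in\Gamma}f(\xi_\tau)+g_L(\uu).
\end{align*}
Dyadic probabilities are dense, so the infimum of $V(\xi)$ over all $t$ and $\xi$ is $\Lov(f,g)$.

\begin{theorem}\label{thm:transfer}
Let $f$ be a loss and $g$ a penalty in $d$ variables, and let $t\geq1$. There is a constant $c_0>0$ such that, for every list $\xi$ of $2^t$ points and every $\epsilon\in(0,1)$, there are integers $s$ and $M_0$ with the following property. For each $M\geq M_0$ and each termwise lift of $f^{(M)}$ of size at most $\exp(M^{c_0\epsilon^5})$, there are penalties $G_1,\dots,G_s$, with sum $G$, such that:
\begin{align*}
\Opt(f^{(M)},G)\geq\Opt(f,g)-\epsilon,\qquad\Val(G_1,\dots,G_s)\leq V(\xi)+\epsilon.
\end{align*}
Moreover, $\max G\leq\max g$, and each $G_a$ is a nonnegative combination of at most $d\,2^{2^t}$ linear matroid rank functions.
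\end{theorem}

The summands will be independent samples from a distribution that does not depend on the lift. Each has its own planted distribution of cheap solutions, while no solution is cheap for their sum. We show that a small lift acts only through the means of $N$ features, and that these means can be made equal for all the planted distributions.

The reduction to features is our first lemma. Its lattice case is the reason that the basic linear program is exact for sums of submodular functions on arbitrary lattices \cite{KTZ15}. A direct proof appears in Appendix \ref{apdx:uncross}.

\begin{lemma}\label{lem:features}
For every termwise lift of $F$ of size $N$, there is a map $\phi:\R^n_{\geq0}\to\R^N$ such that, whenever $\phi$ has the same mean under finitely supported distributions $\mu_0,\dots,\mu_s$, all penalties $G_1,\dots,G_s$ satisfy:
\begin{align*}
\Val(G_1,\dots,G_s)\leq\E_{\mu_0}F(\x)+\sum_{a=1}^s\E_{\mu_a}G_a(\supp\x).
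\end{align*}
\end{lemma}

\subsection{A Matroid with Many Cheap Partitions}
The next lemma supplies the matroid from which all summands are built.

\begin{lemma}\label{lem:matroid}
Let $t\geq1$, let $\theta,R\in(0,\frac12)$, and let $k\geq(10t/(\theta R))^2$ be an integer. Let $q\geq2$ be a power of two, and put $m=q^k$. There are a linear matroid on a set $P$ of $m$ points, of rank $D\in[Rm/2,2Rm]$, and a linear code $\C\subseteq\F_2^P$ such that:
\begin{enumerate}[label=(\roman*)]
\item any $q$ coordinates of a uniformly random word of $\C$ are independent and uniform;
\item for all $y^1,\dots,y^t\in\C$, the sets $P_\tau=\{z\in P:(y^1_z,\dots,y^t_z)=\tau\}$ satisfy:
\begin{align*}
\sum_{\tau\in\F_2^t}\rk(P_\tau)\leq(1+\theta)D;
\end{align*}
\item for each integer $\ell\geq1$, a uniformly random subset of $P$ of any fixed size at least $2D\ell$ has expected rank at least $(1-2^{-\ell})D$.
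\end{enumerate}
\end{lemma}
\begin{proof}
Let $P=\F_m$, identified with $\F_q^k$ through a basis. For real $r$, let $W_r$ be the space of functions $\F_q^k\to\F_m$ given by polynomials over $\F_m$ of total degree at most $r$. The monomials with individual degrees below $q$ and total degree at most $r$ form a basis. Therefore:
\begin{align*}
\dim W_r=m\Pr[U_1+\dots+U_k\leq r],
\end{align*}
where the $U_i$ are independent and uniform on $\{0,\dots,q-1\}$.

These variables have mean $\bar u=(q-1)/2$ and standard deviation $\varsigma\geq(q-1)/\sqrt{12}$, so $|U_i-\bar u|\leq\sqrt3\,\varsigma$. Let $\Phi$ be the standard normal distribution function. The Berry--Esseen theorem, whose constant is less than one \cite{vB72}, gives for all $r$:
\begin{align*}
\left|\frac{\dim W_r}{m}-\Phi\left(\frac{r-k\bar u}{\varsigma\sqrt k}\right)\right|\leq\frac{\E|U_1-\bar u|^3}{\varsigma^3\sqrt k}\leq\sqrt{\frac3k}.
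\end{align*}
Fix $r$ so that the value of $\Phi$ here is $R$, and put $D=\dim W_r$. Then $Rm/2\leq D\leq2Rm$. Since $\Phi'\leq1/\sqrt{2\pi}$, we also have:
\begin{align}
\dim W_{r+t(q-1)}-D\leq\left(2\sqrt3+t\sqrt{\frac{12}{2\pi}}\right)\frac m{\sqrt k}\leq\frac{5tm}{\sqrt k}\leq\theta D.\label{eq:growth}
\end{align}
Assign to each point of $P$ its evaluation functional on $W_r$. The resulting matroid has rank $D$, and $\rk(Z)=\dim(\mathbf{1}_ZW_r)$ for all $Z\subseteq P$.

\emph{Property (i).} Let $\C$ consist of the functions $z\mapsto\mathrm{Tr}(a(z))$, where $a$ is a univariate polynomial over $\F_m$ of degree less than $q$, and $\mathrm{Tr}(v)=v+v^2+v^4+\dots+v^{m/2}$ is the trace onto $\F_2$. By interpolation, the values of a uniformly random $a$ at any $q$ points are independent and uniform. So are their traces.

\emph{Property (ii).} We first claim that $\C\subseteq W_{q-1}$. Every word is an $\F_m$-linear combination of powers $z^{i2^l}$ with $0\leq i<q$. The binary ones of $i2^l$ lie within $\log_2q$ consecutive positions, which are distinct modulo $\log_2q$. Hence the base-$q$ digits $i_0,i_1,\dots$ of $i2^l$ sum to at most $q-1$. Each map $z\mapsto z^{q^j}$ is $\F_q$-linear, and so is a linear form in the $k$ coordinates of $z$. It follows that $z^{i2^l}=\prod_j(z^{q^j})^{i_j}$ lies in $W_{q-1}$, as claimed.

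Consequently $\mathbf{1}_{P_\tau}=\prod_{l=1}^t(1+y^l+\tau_l)$ lies in $W_{t(q-1)}$. The spaces $\mathbf{1}_{P_\tau}W_r$ are thus subspaces of $W_{r+t(q-1)}$. Their sum is direct, since their supports are disjoint. Property (ii) now follows from \eqref{eq:growth}.

\emph{Property (iii).} We use a simple form of the area argument for transitive codes \cite{KKM17}. Draw $Z_1,Z_2,\dots$ independently and uniformly from $P$. Let $p_j$ be the probability that a given point lies outside the matroid span of $Z_1,\dots,Z_j$. Translations of $\F_q^k$ preserve $W_r$, so $p_j$ does not depend on the point. It therefore equals the expected increase in rank caused by $Z_{j+1}$, and $\sum_{j\geq0}p_j=D$.

The sequence $p_j$ is nonincreasing, so $p_{2D}\leq\frac12$. A point outside the span of two independent batches is outside the span of each, so $p_{j+j'}\leq p_jp_{j'}$. Thus:
\begin{align*}
D-\E\rk(\{Z_1,\dots,Z_{2D\ell}\})=\sum_{j\geq0}p_{2D\ell+j}\leq2^{-\ell}D.
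\end{align*}
Adding uniformly random new points turns this sample into a uniformly random subset of the prescribed size, and cannot lower its rank.
\end{proof}

\subsection{A Random Penalty}
Fix $f,g,\xi$ and $\epsilon$ as in Theorem \ref{thm:transfer}. We may assume $f(\xi_\tau)\leq f(0)$ for all $\tau$, since replacing an offending point by $0$ lowers $V(\xi)$. Number the coordinates so that $|A_1|\geq\dots\geq|A_d|$, and take $\gamma_i$ from \eqref{eq:lovasz}. We use the constants:
\begin{gather*}
\Lambda=\max\{1,~g([d]),~f(0)-\inf f\},\qquad\theta=\frac{\epsilon}{4\Lambda},\qquad\ell=\lceil\log_2(1/\theta)\rceil,\qquad\beta=\frac{\theta}{d\,2^{|\Gamma|}},\\
R=\frac{\beta}{8\ell},\qquad k=\left\lceil\left(\frac{10t}{\theta R}\right)^2\right\rceil,\qquad s=\left\lceil\frac{2^{2k+7}d}{(\theta R)^2}\right\rceil.
\end{gather*}
For large $M$, let $q$ be the largest power of two with $m=q^k\leq M/2$, so that $m>M/2^{k+1}$. Apply Lemma \ref{lem:matroid}, and regard $P$ as a subset of $[M]$. For each pair $i\leq j$ in $[d]$, fix a set $B_{ij}$ with $A_j\subseteq B_{ij}\subseteq\Gamma$ and $|B_{ij}|=|A_i|$.

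Let $\omega=(\pi,\sigma_1,\dots,\sigma_M)$ consist of independent uniformly random permutations, $\pi$ of $[M]$ and each $\sigma_b$ of $\Gamma$. For $i\in[d]$, let $\mathcal{B}_i$ be the family of subsets of $\Gamma$ of size $|A_i|$. For $B\in\mathcal{B}_i$ and $S\subseteq[M]\times[d]$, define:
\begin{gather}
P_{i,B}(S)=P\cap\{\pi(b):(b,j)\in S\text{ and }\sigma_b(B_{ij})=B\text{ for some }j\geq i\},\nonumber\\
G_\omega(S)=\sum_{i=1}^d\frac{\gamma_i}{|\mathcal{B}_i|}\sum_{B\in\mathcal{B}_i}\frac{\rk(P_{i,B}(S))}{D}.\label{eq:Gomega}
\end{gather}
Each map $S\mapsto\rk(P_{i,B}(S))$ is a linear matroid rank function: the element $(b,j)$ receives the vector of the point $\pi(b)$ if $P_{i,B}(\{(b,j)\})$ is nonempty, and the zero vector otherwise. Thus $G_\omega$ is a penalty, with $0\leq G_\omega\leq g([d])\leq\Lambda$.

We first show that the average of $s$ such penalties admits no cheap solution.

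\begin{lemma}\label{lem:sound}
Let $\omega_1,\dots,\omega_s$ be independent, and put $G=\frac1s\sum_aG_{\omega_a}$. For large $M$, with probability at least $1-2^{dM}\exp(-dM)$:
\begin{align*}
\Opt(f^{(M)},G)\geq\Opt(f,g)-4\theta\Lambda.
\end{align*}
\end{lemma}
\begin{proof}
For $S\subseteq[M]\times[d]$, let $J(S)$ be the set of $j\in[d]$ such that $(b,j)\in S$ for at least $\theta M/d$ blocks $b$. We begin by proving:
\begin{align}
\E_\omega G_\omega(S)\geq g(J(S))-2\theta\Lambda.\label{eq:mean}
\end{align}
This is clear if $J(S)$ is empty. Otherwise let $j=\max J(S)$, and fix $i\leq j$ and $B\in\mathcal{B}_i$. The set $P_{i,B}(S)$ contains:
\begin{align*}
Z=P\cap\{\pi(b):(b,j)\in S,~\sigma_b(B_{ij})=B\}.
\end{align*}
Since $\sigma_b(B_{ij})$ is uniform on $\mathcal{B}_i$, we have $\E|Z|\geq\beta m$. The contributions of distinct blocks to $|Z|$ are indicators with nonpositive covariance, so $\mathrm{Var}|Z|\leq\E|Z|$. By Chebyshev's inequality, $|Z|\geq\beta m/2\geq2D\ell$ except with probability at most $4/(\beta m)$, which is below $\theta$ for large $M$.

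Given its size, $Z$ is a uniformly random subset of $P$. Lemma \ref{lem:matroid}(iii) then yields $\E\rk(Z)\geq(1-\theta)^2D$. Summing over $i\leq j$ in \eqref{eq:Gomega} gives $\E G_\omega(S)\geq(1-2\theta)g([j])$, and \eqref{eq:mean} follows because $J(S)\subseteq[j]$.

Next we show concentration. Reveal the pairs $(\pi(b),\sigma_b)$ one at a time, for all $M$ blocks of all $s$ samples. Consider two outcomes of one step, with values $z$ and $z'$ for $\pi(b)$. Couple their continuations by composing $\pi$ with the transposition of $z$ and $z'$, keeping all other permutations equal. Each set $P_{i,B}(S)$ of that sample can change only at $z$ and $z'$, so $G(S)$ changes by at most $2\Lambda/(sD)$. This bounds the increments of the Doob martingale of $G(S)$. By Azuma's inequality and $D\geq RM/2^{k+2}$:
\begin{align*}
\Pr\left[G(S)<\E G(S)-\theta\Lambda\right]\leq\exp\left(-\frac{\theta^2sD^2}{8M}\right)\leq\exp(-dM).
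\end{align*}
A union bound shows that, with the stated probability, $G(S)\geq g(J(S))-3\theta\Lambda$ for all $S$.

Assume this event, take any $\x=(\x^1,\dots,\x^M)$, and let $J=J(\supp\x)$. Let $H(J)$ be the infimum of $f$ over vectors with support inside $J$, so that $H(J)\leq f(0)$. At most $\theta M$ blocks have a nonzero coordinate outside $J$, and each of these has $f(\x^b)\geq\inf f\geq H(J)-\Lambda$. The other blocks have $f(\x^b)\geq H(J)$. Therefore:
\begin{align*}
f^{(M)}(\x)+G(\supp\x)\geq H(J)+g(J)-4\theta\Lambda\geq\Opt(f,g)-4\theta\Lambda,
\end{align*}
where the last step uses the monotonicity of $g$.
\end{proof}

A single $G_\omega$, on the other hand, has many cheap solutions. For $v\in\Gamma^M$, put $\x(v)=(\xi_{v_1},\dots,\xi_{v_M})$. Let $\bar\C\subseteq\F_2^M$ be the code of all words whose restriction to $P$ lies in $\C$. Draw $y^1,\dots,y^t$ independently and uniformly from $\bar\C$, and write $y_z=(y^1_z,\dots,y^t_z)\in\Gamma$. The \emph{planted distribution} $\mu_\omega$ is the law of the vector $v$ given by:
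\begin{align*}
v_b=\sigma_b^{-1}(y_{\pi(b)}),\qquad b\in[M].
\end{align*}

\begin{lemma}\label{lem:planted}
For every $\omega$ and every $v$ in the support of $\mu_\omega$, we have $G_\omega(\supp\x(v))\leq(1+\theta)g_L(\uu)$.
\end{lemma}
\begin{proof}
Let $S=\supp\x(v)$. If $(b,j)\in S$ and $j\geq i$, then $v_b\in A_j\subseteq B_{ij}$, so $y_{\pi(b)}\in\sigma_b(B_{ij})$. Hence $P_{i,B}(S)\subseteq\bigcup_{\tau\in B}P_\tau$. Each $\tau$ belongs to a fraction $\uu_i$ of the sets in $\mathcal{B}_i$. By subadditivity of rank and Lemma \ref{lem:matroid}(ii):
\begin{align*}
\frac1{|\mathcal{B}_i|}\sum_{B\in\mathcal{B}_i}\rk(P_{i,B}(S))\leq\uu_i\sum_{\tau\in\Gamma}\rk(P_\tau)\leq(1+\theta)\uu_iD.
\end{align*}
Substituting into \eqref{eq:Gomega} and using \eqref{eq:lovasz} finishes the proof.
\end{proof}

\subsection{Matching the Features}
Let $\bar\mu$ be the uniform distribution on $\Gamma^M$. A feature chosen before $\omega$ can hardly distinguish $\mu_\omega$ from $\bar\mu$. Second moment estimates of this kind also underlie the statistical query bounds of \cite{FPV18}.

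\begin{lemma}\label{lem:sampler}
Every function $h:\Gamma^M\to[-1,1]$ satisfies $\E_\omega\left(\E_{\mu_\omega}h-\E_{\bar\mu}h\right)^2\leq2^{-q/2}$.
\end{lemma}
\begin{proof}
We may generate $\sigma_b^{-1}$ as $\tau\mapsto\sigma_b'(\tau+\zeta_b)$, with independent uniform permutations $\sigma'_b$ and independent uniform shifts $\zeta_b\in\Gamma$. Condition on all $\sigma'_b$, and expand in characters of $\Gamma^M=\F_2^{tM}$:
\begin{align*}
h(\sigma'_1(v_1),\dots,\sigma'_M(v_M))=\sum_\chi c_\chi(-1)^{\chi\cdot v},\qquad c_0=\E_{\bar\mu}h,\qquad\sum_\chi c_\chi^2\leq1.
\end{align*}
Identify $\chi$ with a tuple $(I_1,\dots,I_t)$ of subsets of $[M]$. Say that $\chi$ \emph{survives} if the indicator of $\pi(I_l)$ lies in the dual code $\bar\C^\perp$ for every $l$. Averaging over $y^1,\dots,y^t$ shows that $\E_{\mu_\omega}h$ is the sum of $c_\chi(-1)^{\chi\cdot\zeta}$ over the surviving $\chi$. By Parseval's identity in $\zeta$:
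\begin{align*}
\E_{\pi,\zeta}\left(\E_{\mu_\omega}h-\E_{\bar\mu}h\right)^2=\sum_{\chi\neq0}c_\chi^2\Pr[\chi\text{ survives}].
\end{align*}
It remains to show that, for a nonempty $I\subseteq[M]$, the set $\pi(I)$ is a dual word with probability at most $2^{-q/2}$.

Dual words vanish outside $P$, and by Lemma \ref{lem:matroid}(i) the nonzero ones have weight above $q$. So we may assume $q<|I|\leq M/2$. Reveal $\pi$ on all but $q/2$ elements of $I$. The image of the rest is a uniformly random set of $q/2$ positions among at least $M/2$. The number of choices is at least $(M/q)^{q/2}\geq2^{q/2}$. At most one of them gives a dual word, because the sum of two such words would be a nonzero dual word of weight at most $q$.
\end{proof}

The lifted functions may be arbitrarily steep, so nearly equal means are not enough. We make them exactly equal by moving a small amount of probability onto the vertices of a simplex of maximum volume.

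\begin{proof}[Proof of Theorem \ref{thm:transfer}]
For fixed $f,g,t$ we have $k=O(\epsilon^{-4}\log^2(2/\epsilon))$. Hence there is a $c_0>0$, depending only on $f,g,t$, with $c_0\epsilon^5\leq1/(2k)$. Take a lift of size $N\leq\exp(M^{1/(2k)})$, and let $\phi$ be given by Lemma \ref{lem:features}.

Let $K\leq N$ be the dimension of the affine hull of the finite set $\{\phi(\x(v)):v\in\Gamma^M\}$. Choose $v^0,\dots,v^K$ whose images span a simplex of maximum $K$-dimensional volume. Write:
\begin{align}
\phi(\x(v))=\sum_{i=0}^K\lambda_i(v)\,\phi(\x(v^i)),\qquad\sum_{i=0}^K\lambda_i(v)=1.\label{eq:bary}
\end{align}
Replacing $v^i$ by $v$ multiplies the volume by $|\lambda_i(v)|$, so $|\lambda_i(v)|\leq1$.

Put $\Delta_i(\omega)=\E_{\mu_\omega}\lambda_i-\E_{\bar\mu}\lambda_i$, and draw $\omega_1,\dots,\omega_s$ independently. By Lemma \ref{lem:sampler}, Markov's inequality and a union bound:
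\begin{align}
|\Delta_i(\omega_a)|\leq\frac{\theta}{K+1}\qquad\text{for all }i\text{ and }a,\label{eq:good}
\end{align}
except with probability at most $s(N+1)^3\theta^{-2}2^{-q/2}$. Since $q>\frac12(M/2)^{1/k}$, this tends to zero as $M$ grows, uniformly over the lift. For $M\geq M_0$, we may therefore fix samples that satisfy both \eqref{eq:good} and the conclusion of Lemma \ref{lem:sound}. Put $G_a=G_{\omega_a}/s$. As $4\theta\Lambda=\epsilon$, only the bound on $\Val$ is left to prove.

With $\delta_v$ the point mass at $v$, define:
\begin{align*}
\mu_0&=(1-\theta)\bar\mu+\sum_{i=0}^K\frac{\theta}{K+1}\,\delta_{v^i},\\
\mu_a&=(1-\theta)\mu_{\omega_a}+\sum_{i=0}^K\left(\frac{\theta}{K+1}-(1-\theta)\Delta_i(\omega_a)\right)\delta_{v^i},\qquad a\in[s].
\end{align*}
These are probability distributions, by \eqref{eq:good} and the identity $\sum_i\Delta_i=0$. Under every one of them, $\lambda_i$ has mean $(1-\theta)\E_{\bar\mu}\lambda_i+\theta/(K+1)$. By \eqref{eq:bary}, they all give $\phi(\x(v))$ the same mean.

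Finally, $f^{(M)}(\x(v))$ always lies between $\inf f$ and $f(0)$, and $G_\omega\leq\Lambda$. Together with Lemma \ref{lem:planted}, this gives:
\begin{align*}
\E_{\mu_0}f^{(M)}(\x(v))&\leq\frac1{|\Gamma|}\sum_\tau f(\xi_\tau)+\theta\Lambda,\\
\E_{\mu_a}G_{\omega_a}(\supp\x(v))&\leq(1-\theta)(1+\theta)g_L(\uu)+\theta\Lambda\leq g_L(\uu)+\theta\Lambda.
\end{align*}
Lemma \ref{lem:features} now yields $\Val(G_1,\dots,G_s)\leq V(\xi)+2\theta\Lambda\leq V(\xi)+\epsilon$.
\end{proof}

\section{Optimality of the Doubling Lift}
The doubling lift replaces the loss by an explicit quadratic, rather than by the exact convex envelope used in the Lov\'asz relaxation. Theorem \ref{thm:transfer}, applied to $f$ itself, therefore need not account for its whole gap. We recover the whole gap by treating $\tilde f$ as a new loss in $2d$ variables.

\begin{theorem}\label{thm:doubling}
Let $f$ be a liftable quadratic loss and $g$ a penalty. There is a constant $c_1>0$ such that, for every $\epsilon\in(0,1)$, there are integers $s$ and $M_0$ with the following property. For each $M\geq M_0$ and each termwise lift of $\tilde f^{(M)}$ of size at most $\exp(M^{c_1\epsilon^5})$, there are penalties $G_1,\dots,G_s$, with sum $G$, such that:
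\begin{align*}
\Opt(\tilde f^{(M)},G)\geq\Opt(f,g)-\epsilon,\qquad\Val(G_1,\dots,G_s)\leq\Dbl(f,g)+\epsilon.
\end{align*}
Moreover, $\max G\leq\max g$, and each $G_a$ is a nonnegative combination of at most $8d$ linear matroid rank functions.
\end{theorem}
\begin{proof}
On two disjoint copies of $[d]$, define $g^\cup(S,T)=g(S\cup T)$. This is a penalty, because $g$ is monotone and submodular and:
\begin{align*}
(S\cap S')\cup(T\cap T')\subseteq(S\cup T)\cap(S'\cup T').
\end{align*}
It has the same maximum as $g$. By \eqref{eq:midpoint}, the cost of $(\z,\w)$ in the instance $(\tilde f,g^\cup)$ is at least the cost of $\frac12(\z+\w)$ in $(f,g)$. Hence $\Opt(\tilde f,g^\cup)\geq\Opt(f,g)$.

Choose $(\z,\w)$ within $\epsilon/2$ of the infimum in \eqref{eq:D}, with supports $S$ and $T$. Take $t=1$, $\xi_0=(\z,\w)$ and $\xi_1=(\w,\z)$. The vector $\uu$ equals $1$ on both copies of $S\cap T$, equals $\frac12$ on both copies of $S\triangle T$, and vanishes elsewhere. By symmetry of $\tilde f$ and submodularity of $g$:
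\begin{align*}
V(\xi)=\tilde f(\z,\w)+\tfrac12g(S\cap T)+\tfrac12g(S\cup T)\leq\tilde f(\z,\w)+\tfrac12g(S)+\tfrac12g(T)\leq\Dbl(f,g)+\tfrac\epsilon2.
\end{align*}
Now apply Theorem \ref{thm:transfer} to $(\tilde f,g^\cup)$ with accuracy $\epsilon/2$.
\end{proof}

Since the theorem applies to every instance, we can compare worst-case guarantees without computing them.

\begin{corollary}\label{cor:optimal}
Let $\mathcal{F}$ be a class of losses closed under $f\mapsto f^{(M)}$ for all $M$, and let $\alpha\geq1$ and $\kappa\geq0$. Suppose there is a function $N(n)=\exp(n^{o(1)})$ such that every $F\in\mathcal{F}$ in $n$ variables has a termwise lift of size at most $N(n)$ satisfying:
\begin{align}
\Opt(F,G)\leq\alpha\Val(G_1,\dots,G_s)+\kappa\max G\label{eq:guarantee}
\end{align}
for all lists of penalties with sum $G$. Then the Lov\'asz relaxation satisfies \eqref{eq:guarantee} on $\mathcal{F}$. If, in addition, $\mathcal{F}$ consists of liftable quadratics and is closed under $f\mapsto\tilde f$, then so does the doubling lift.
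\end{corollary}
\begin{proof}
Fix $f\in\mathcal{F}$, a penalty $g$, a list $\xi$ and $\epsilon\in(0,1)$. For large $M$, the assumed lift of $f^{(M)}$ is small enough for Theorem \ref{thm:transfer}. Combining that theorem with \eqref{eq:guarantee} gives:
\begin{align*}
\Opt(f,g)-\epsilon\leq\alpha(V(\xi)+\epsilon)+\kappa\max g.
\end{align*}
Let $\epsilon\to0$, and take the infimum over $\xi$. For the second claim, use Theorem \ref{thm:doubling} in the same way.
\end{proof}

\begin{remark}
The closure conditions hold for many natural classes. The matrix of $\tilde f$ is $\frac12\left[\begin{smallmatrix}\Q^-&\Q^+\\\Q^+&\Q^-\end{smallmatrix}\right]$. Negating its positive off-diagonal entries gives a similar matrix, so $\tilde f$ is again liftable. Up to a common factor, each row of the matrix of $\tilde f$ or of $f^{(M)}$ has the same diagonal entry and the same nonzero off-diagonal entries as a row of $\Q$. Thus Corollary \ref{cor:optimal} covers the liftable losses with $\sum_{j\neq i}|\Q_{ij}|\leq\rho\,\Q_{ii}$ for a given $\rho$, those with a given bound on coherence, and those with a given bound on the number of nonzeros per row. By \eqref{eq:midpoint}, we may also impose $f\geq0$ in each case.
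\end{remark}

\section{Examples}\label{sec:examples}
We now evaluate the bounds on some least squares losses.

\subsection{Correlated Pairs of Columns}
For $\rho\in(0,1]$, consider:
\begin{align*}
f_\rho(\x)=\x_1^2+\x_2^2+2\rho\,\x_1\x_2-2\x_1-2\x_2+\frac2{1+\rho}.
\end{align*}
This is a liftable least squares loss with two unit columns of inner product $\rho$, and it vanishes at $(1,1)/(1+\rho)$. Let $g$ charge $2/(1+\rho)$ for every nonempty support. For $\xi_0=(1,0)$ and $\xi_1=(0,1)$, we find:
\begin{align*}
\Opt(f_\rho,g)=\frac2{1+\rho},\qquad V(\xi)=\frac{1-\rho}{1+\rho}+\frac1{1+\rho}=\frac{2-\rho}{1+\rho}.
\end{align*}
By Theorem \ref{thm:transfer}, for fixed $\rho$ and $\epsilon$ and large $n=2M$, a termwise lift of $f_\rho^{(M)}$ with ratio $2/(2-\rho)-\epsilon$ has size $\exp(n^{\Omega(\epsilon^5)})$.

Thus any fixed positive correlation forces a constant gap, even when each column is orthogonal to all but one other. At $\rho=1$ the bound meets \eqref{eq:two}: size $4n$ achieves ratio $2$, and ratio $2-\epsilon$ needs size $\exp(n^{\Omega(\epsilon^5)})$.

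\subsection{General Least Squares}
Let $d=2^t$ and $f(\x)=(\x_1+\dots+\x_d-1)^2$, and let $g$ charge $1$ for every nonempty support. Then $\Opt(f,g)=1$, while the list of the $d$ unit vectors has $V(\xi)=1/d$. So every fixed ratio below $d$ requires termwise lifts of $f^{(M)}$ of size $\exp(n^{\Omega(1)})$. As $d$ is arbitrary, no family of termwise lifts of size $\exp(n^{o(1)})$ extends \eqref{eq:two} to all least squares losses, whatever constant replaces the $2$.

\subsection{Nearly Exact Lifts}
Every loss has an exact submodular lift of size $2^n$. Order the supports in one chain, on which all functions are submodular, let $\hat F(S)$ be the infimum of $F$ over vectors with support $S$, and put $\hat G=G$. For ratios close to one, size $2^{\Omega(n)}$ is also necessary. The proof places local dents in a concave function of cardinality, in the spirit of \cite{BH18,DV13}.

\begin{proposition}\label{prop:exact}
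Let $n=2M$ be divisible by $8$, and let $F(\x)=\sum_{b=1}^M(\x^b_1+\x^b_2-1)^2$. For every termwise lift of $F$ of size $N\leq2^{0.09n}-2$, there are penalties $G_1,G_2$ with $\Opt(F,G_1+G_2)\geq1$ and $\Val(G_1,G_2)\leq110/111$.
\end{proposition}
\begin{proof}
A \emph{transversal} is a set containing exactly one variable from each block. Its indicator has zero loss. A Hamming ball of radius $M/4$ in $\{0,1\}^M$ has at most $2^{0.82M}$ points, so greedy selection gives a family $\mathcal{A}$ of at least $2^{0.09n}$ transversals with $|A\triangle A'|>n/4$ for distinct members.

Take $\phi$ from Lemma \ref{lem:features}. Radon's theorem says that any $N+2$ or more points of $\R^N$ can be split into two parts whose convex hulls meet. So there are a partition $\mathcal{A}=\mathcal{A}_1\cup\mathcal{A}_2$ and distributions $\mu_a$ on the indicators of the sets in $\mathcal{A}_a$ under which $\phi$ has the same mean. For $a=1,2$, define:
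\begin{align*}
G_a(S)=\frac{64}{111n^2}\left(\frac{9n}4|S|-|S|^2-\sum_{A\in\mathcal{A}_a}\left(\frac n8-|S\triangle A|\right)_+^2\right).
\end{align*}
Then $G_a(\emptyset)=0$. On any four sets $S$, $S\cup\{i\}$, $S\cup\{j\}$, $S\cup\{i,j\}$, at most one $A\in\mathcal{A}$ contributes to the sum, by the separation of $\mathcal{A}$. Its contribution has first differences of magnitude at most $n/4$, and mixed second differences of magnitude at most $2$. The function $\frac{9n}4|S|-|S|^2$ has first differences above $n/4$ and mixed second differences equal to $-2$. Hence $G_a$ is monotone and submodular.

On a transversal, $\frac{9n}4|S|-|S|^2=56n^2/64$. Thus $G_1+G_2\geq(56+56-1)/111=1$ on every transversal, and on every set containing one. A support that contains no transversal misses a whole block, which costs at least $1$ in loss. Therefore $\Opt(F,G_1+G_2)\geq1$. Finally, $G_a=55/111$ on $\mathcal{A}_a$, and Lemma \ref{lem:features} with $\mu_0=\mu_1$ gives $\Val(G_1,G_2)\leq110/111$.
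\end{proof}

\section{Conclusions}
We asked how much could be gained by enlarging the lift of Bunton and Tabuada. For termwise lifts of size $\exp(n^{o(1)})$ and general monotone submodular penalties, the worst-case gap cannot be reduced at all on any class of liftable losses closed under doubling and copying. For losses beyond the reach of doubling, the Lov\'asz relaxation plays the same role.

Two questions remain open. First, the exponent in Theorem \ref{thm:transfer} tends to zero with $\epsilon$, and we do not know whether size $2^{\Omega(n)}$ is needed for every ratio below two. Second, Remark \ref{rem:necessary} shows that convexity alone gives no obstruction for weighted $\ell_0$ penalties. A bound for submodular lifts in that case would have to use more of the lattice structure than Lemma \ref{lem:features} retains.

\appendix
\section{Uncrossing on Finite Lattices}\label{apdx:uncross}
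This appendix proves Lemma \ref{lem:features}. The lattices need not be distributive or modular.

\begin{proof}[Proof of Lemma \ref{lem:features}]
For a convex lift, take $\phi=e$, evaluate \eqref{eq:L} at the common mean, and apply Jensen's inequality and Assumption 1.

For a submodular lift, let $\phi(\x)$ list the $N$ indicators of the events $e(\x)_i=l$, for all $i$ and all $l\in L_i$. Let $\nu_a$ be the law of $e(\x)$ under $\mu_a$. By hypothesis, $\nu_0,\dots,\nu_s$ have the same marginal on each $L_i$.

For a distribution $\nu$ on $\Y$, define $\mathsf{U}\nu$ by drawing $\y,\y'$ independently from $\nu$ and returning $\y\vee\y'$ or $\y\wedge\y'$ with equal probability. This operation does not increase the mean of any submodular function. Joins and meets act coordinatewise, so each marginal of $\mathsf{U}\nu$ is determined by the corresponding marginal of $\nu$. Hence $\mathsf{U}^j\nu_0,\dots,\mathsf{U}^j\nu_s$ have equal marginals for every $j$.

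Let $\psi(\y)$ be the square of the number of elements of $\Y$ that are at most $\y$. Suppose $\y$ and $\y'$ are incomparable, and let $n_1,n_2,n_0$ count the elements that are at most $\y$, $\y'$ and $\y\wedge\y'$, respectively. Then $n_0<\min\{n_1,n_2\}$, and at least $n_1+n_2-n_0$ elements are at most $\y\vee\y'$. Therefore:
\begin{align*}
\psi(\y\vee\y')+\psi(\y\wedge\y')-\psi(\y)-\psi(\y')\geq2(n_1-n_0)(n_2-n_0)\geq2.
\end{align*}
For comparable pairs the left side is zero. So $\mathsf{U}$ raises the mean of $\psi$ by at least the probability that two independent samples are incomparable. As $\psi$ is bounded, this probability tends to zero along the iterates.

Pass to a subsequence of $j$ along which $\mathsf{U}^j\nu_a$ converges for every $a$. The limits have equal marginals, and each is supported on a chain. A distribution on a chain is the law of a nondecreasing, left-continuous step function of a uniform variable in $(0,1]$. Each coordinate of that function is also nondecreasing and left-continuous, and so is the quantile function of the corresponding marginal. The marginals thus determine the distribution, and all the limits equal a single distribution $\nu$. We conclude that:
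\begin{align*}
\Val(G_1,\dots,G_s)\leq\E_\nu\hat F+\sum_{a=1}^s\E_\nu\hat G_a\leq\E_{\nu_0}\hat F+\sum_{a=1}^s\E_{\nu_a}\hat G_a,
\end{align*}
and Assumption 1 completes the proof.
\end{proof}

\end{document}
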